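# Algebraic or PSPACE-Hard: A Dichotomy for Markov Decision Processes with Additive Rewards and Continuous Monotone Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic Markov Decision Processes (MDPs) give sufficient conditions for backward induction to solve a planning problem. We prove a converse for finite-horizon MDPs with ordinary probabilities, additive rewards in $\mathbb Q^d$ written in binary, and randomized history-dependent policies.

Fix any continuous monotone preference over reward distributions. It may be partial, or even intransitive provided maximal policies exist. Then at least one of the following holds. Either every instance has a maximal policy that draws lots among at most $2^d$ Markov policies, all greedy for a single run of algebraic backward induction. Or finding the first action of a maximal, stochastically undominated policy is PSPACE-hard, and such policies can require exponentially many memory states. For strictly monotone preferences the two cases are exclusive.

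As an application, rank dependent utility (with continuous strictly increasing utility and absolutely continuous weighting) is in the hard case unless it is linear or exponential expected utility.

## 1 Introduction

Planning under uncertainty requires a decision model, and decision theory offers many alternatives to expected total reward. [Perny *et al.*, 2005] ask which of them can be used in MDPs, and with which algorithm. They give a sufficient condition: when rewards, plausibilities and expectation obey certain algebraic laws, the model is an *algebraic MDP* and backward induction solves it. They leave open what happens outside this class, and doubt that rank dependent expected utility (RDEU) admits a comparable algorithm. Later work does not settle the general question, for three reasons:

• *Impossibility results concern a prescribed recursion.* Under regularity assumptions, dynamic consistency singles out linear and exponential utilities [Kupper and Schachermayer, 2009; Marthe *et al.*, 2023]; see also [Benyamine *et al.*, 2026] for epistemic uncertainty. This does not exclude other algorithms. For instance, entropic value-at-risk is dynamically inconsistent, yet it can be optimized by backward induction with a parameter adapted to the instance [Hau *et al.*, 2023].

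• *Hardness results concern particular criteria.* They cover mean-variance problems [Mannor and Tsitsiklis, 2011], RDEU in decision trees [Jeantet and Spanjaard, 2011], quantiles [Alipour-Vaezi *et al.*, 2026] and max@$k$ objectives [Poiani *et al.*, 2026]. The closest to ours is the PSPACE-completeness of threshold probabilities in acyclic MDPs [Haase and Kiefer, 2015]. These reductions use the formula defining the criterion.

• *A preference need not have a formula.* It may be partial, as in multicriteria planning, or intransitive [Gilbert *et al.*, 2015].

We treat all continuous monotone preferences at once, for probabilistic uncertainty and additive vector rewards. We show that a *single* instance on which backward induction fails, for every exponential utility of a weighted sum of rewards, makes it PSPACE-hard to find a maximal undominated policy. No smoothness, convexity or computability of the preference is assumed.

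The proof rests on the fact that an undominated policy maximizes some expected utility. This utility is unknown, and it may depend arbitrarily on the instance that a reduction builds. We therefore construct an MDP that first forces the utility to be smooth and far from exponential. The MDP then locates a level of accumulated reward at which the attitude towards a gamble changes, and uses that level to evaluate a game.

Section 2 recalls backward induction and two facts on utilities. Section 3 states the dichotomy and proves its algebraic side. Section 4 proves the hard side, and Section 5 classifies several decision models.

## 2 Backward Induction and Utilities in MDPs

We put the step counter into the state. An MDP $M$ then consists of:

- a finite set of states, with an initial and a terminal state,
- a finite nonempty set of actions in each nonterminal state,
- rational transition probabilities $T(s,a,s')$ whose graph is acyclic,
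- rewards $R(s,a)\in\mathbb Q^d$, where $d$ is fixed.

Numbers are written in binary. This model is polynomially equivalent to the usual one with a horizon written in unary. A random reward is implemented by a transition to states that pay its possible values. We write $\mathbf 1=(1,\dots,1)$ and $e_i$ for the unit vectors, and we order vectors componentwise.

A *policy* may randomize and depend on the history. A *Markov policy* selects one action in each state; in the terms of [Perny *et al.*, 2005], it is a path in the decision rule graph. A *mixture* draws one of several policies at the start and follows it. A policy has *$m$ memory states* if it is implemented by a machine with $m$ internal states. Its actions and updates may be random, and may depend on the internal state, the step and the current state, and updates may also depend on the observed transition.

A *lottery* is a finitely supported probability distribution on $\mathbb Q^d$. Each policy induces a lottery on the total reward. The set $\mathcal L(M)$ of these lotteries is a polytope, spanned by the deterministic history-dependent policies.

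Given a utility $u:\mathbb Q^d\to\mathbb R$, let $V_s(w)=u(w)$ at the terminal state and

$$V_s(w)=\max_a\sum_{s'}T(s,a,s')\,V_{s'}(w+R(s,a)).\tag{1}$$

Here $w$ is the reward accumulated so far. A policy maximizes $\mathbb Eu$ if and only if it almost surely uses only actions attaining the maximum in (1). This is ordinary backward induction on the pairs $(s,w)$; see e.g. [Bäuerle and Rieder, 2014].

**Example 1** *A fair coin pays 0 or 1. One then chooses, in a single state, between a sure reward of 1 and a gamble paying 2 with probability 0.6 and 0 otherwise. Let $u(x)=\min(4x,2x+2)$. The two actions are worth 4 and 3.6 when $w=0$, and 6 and 6.4 when $w=1$. Both Markov policies have value 5, whereas the optimum is 5.2.*

For one family of utilities the variable $w$ disappears [Howard and Matheson, 1972]. Let $\Theta$ be the compact set of pairs $\theta=(t,\lambda)$ with $t\in[-\infty,+\infty]$, $\lambda\in\mathbb R_+^d$ and $\lambda\cdot\mathbf 1=1$. For a finitely supported real random variable $Y$, put

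$$\mathrm{CE}_t(Y)=t^{-1}\log\mathbb Ee^{tY}.$$

For $t=-\infty$, $0$ and $+\infty$ this means the minimum, the mean and the maximum of $Y$. Let $v_\theta=0$ at the terminal state and

$$q_\theta(s,a)=\lambda\cdot R(s,a)+\mathrm{CE}_t\big(v_\theta(s')\big),\qquad v_\theta(s)=\max_a q_\theta(s,a),\tag{2}$$

where $s'$ is drawn from $T(s,a,\cdot)$. An action is *$\theta$-greedy* if it attains the maximum. A Markov policy is $\theta$-greedy if all its actions are. The numbers $q_\theta(s,a)$ are jointly continuous in $\theta\in\Theta$ and in the rewards.

Equation (2) is algebraic backward induction on the reward semiring $(\max,+)$. For finite $t\ne0$ and $p>0$, its expectation operators are $p\boxtimes x=x+t^{-1}\log p$ and $x\boxplus y=t^{-1}\log(e^{tx}+e^{ty})$. Their limits give $t=\pm\infty$, and $t=0$ is the standard MDP.

For finite $t$, define $u_\theta(x)=(e^{t\lambda\cdot x}-1)/t$, read as $\lambda\cdot x$ when $t=0$. We call the positive affine transforms of these functions *exponential utilities*, so that linear ones are included. By (1), a policy maximizes $\mathbb Eu_\theta$ if and only if it almost surely uses $\theta$-greedy actions.

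Let $\mathcal E(M)$ be the set of lotteries of $\mathcal L(M)$ that maximize the expectation of some exponential utility. It is a nonempty union of faces of a polytope, hence compact.

We say that $\nu$ *dominates* $\mu$ if $\mathbb E_\nu u\ge\mathbb E_\mu u$ for all non-decreasing $u$. A lottery of $\mathcal L(M)$, or a policy inducing it, is *undominated* if no other lottery of $\mathcal L(M)$ dominates it.

**Proposition 1** *An undominated lottery maximizes $\mathbb Eu$ over $\mathcal L(M)$ for some strictly increasing $u:\mathbb Q^d\to\mathbb R$.*

**Proof.** Let $U_1,\dots,U_k$ be the upward closures of all subsets of the finite set of possible total rewards. On $\mathcal L(M)$, dominance is the componentwise order on $(\mu(U_j))_j$. Append the coordinate $\mathbb E_\mu(\mathbf 1\cdot x)$. An undominated lottery is then mapped to a Pareto-optimal point of a polytope. Every such point maximizes a linear form with strictly positive coefficients [Isermann, 1974]. With these coefficients, take $u(x)=c_0\,\mathbf 1\cdot x+\sum_j c_j[x\in U_j]$. ■

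The second fact is a lattice version of a classical characterization [Pfanzagl, 1959]. Let $b$ be a positive integer multiple of $\mathbf 1$, and let $X$ be the set of integer points of the box $[-b,b]$. For a non-decreasing function $f$ and $x\in X$, put

$$C(w)=f(w+b)-f(w-b),\qquad \varphi_x(w)=\frac{f(w+x)-f(w-b)}{C(w)}.\tag{3}$$

Thus $\varphi_x(w)\in[0,1]$ is the winning probability that makes a gamble between $b$ and $-b$ as good as a sure $x$, when $w$ has been accumulated.

**Proposition 2** *Suppose that $C(0)>0$, $C(e_i)>0$ and $\varphi_x(e_i)=\varphi_x(0)$ for all $i$ and all $x\in X$. Then $f$ agrees on $X$ with an exponential utility.*

**Proof.** The hypothesis gives $f(x+e_i)=\alpha_i(f(x))$ on $X$, where $\alpha_i$ is an affine map with slope $\rho_i=C(e_i)/C(0)>0$. The maps $\alpha_i\alpha_j$ and $\alpha_j\alpha_i$ have the same slope and agree at $f(0)$, so they are equal.

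If all $\rho_i$ equal 1, then $f$ is affine, non-decreasing and nonconstant on $X$. Otherwise some $\alpha_i$ has a unique fixed point $y$, which all the $\alpha_j$ share. Hence $f(x)=y+\gamma\prod_i\rho_i^{x_i}$ on $X$, with $\gamma\neq0$. Monotonicity gives $\gamma\log\rho_i\ge0$ for all $i$. So $(\log\rho_i)_i=t\lambda$ with $(t,\lambda)\in\Theta$ and $t$ of the sign of $\gamma$. ■

## 3 Algebraic Preferences

Let $\succ$ be a binary relation on lotteries, read as strict preference. A lottery $\mu\in\mathcal L(M)$, or a policy inducing it, is *maximal* if no $\nu\in\mathcal L(M)$ satisfies $\nu\succ\mu$. We impose three conditions:

($P_1$) *Continuity.* If $\nu\succ\mu$, and $\nu_k\to\nu$ and $\mu_k\to\mu$ weakly with all supports in a bounded set, then $\nu_k\succ\mu_k$ for all large $k$.

($P_2$) *Monotonicity.* If $\nu\succ\mu$ and $\mu$ dominates $\mu'$, then $\nu\succ\mu'$.

($P_3$) *Existence.* Every MDP has a maximal policy.

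For strict partial orders, ($P_3$) follows from ($P_1$). Indeed, if it failed, finitely many open sets $\{\mu:\nu\succ\mu\}$ with $\nu\in\mathcal L(M)$ would cover $\mathcal L(M)$, and this would produce a cycle. In particular, all three conditions hold when $\succ$ compares the values of a functional $\Phi$ that is non-decreasing for dominance and weakly continuous on each box.

A *solution* is a policy that is both maximal and undominated. Solutions exist. The maximal lotteries form a nonempty compact set, which is upward closed in $\mathcal L(M)$ by ($P_2$), and any member with largest $\mathbb E(\mathbf 1\cdot x)$ is undominated.

We call $\succ$ *strictly monotone* if $\nu\succ\mu$ whenever $\nu$ dominates $\mu$ and $\nu\ne\mu$. In that case every maximal policy is a solution.

**Theorem 1** *If $\succ$ satisfies ($P_1$)–($P_3$), then at least one of the following holds.*

*(I) For every MDP there is $\theta\in\Theta$ such that some mixture of at most $2^d$ $\theta$-greedy Markov policies is maximal.*

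*(II) Planning is hard in both of the following senses.*

- *(a) There is a polynomial-time map from the instances of a PSPACE-complete problem to MDPs with two initial actions, yes and no. Every solution starts with yes on positive instances, and with no on negative instances, with probability one.*
- *(b) For every $n$ there is an MDP with $O(n)$ states and $O(n)$-bit numbers in which every solution needs at least $2^n$ memory states.*

*If $\succ$ is strictly monotone, exactly one of (I) and (II) holds.*

The last claim is immediate, since (I) then provides solutions with $2^d$ memory states. The rest of the proof splits according to the following property.

**Definition 1** *The relation $\succ$ is* algebraic *if $\mathcal E(M)$ contains a maximal lottery for every $M$.*

The parameter $\theta$ may vary with $M$, and the definition allows ties between greedy actions to be broken in any history-dependent way. We first show that such tie-breaking is unnecessary. Bounds of this kind are classical for linear constraints [Feinberg and Shwartz, 1996].

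A state with $j$ $\theta$-greedy actions contributes $j-1$ *ties*. An MDP is *generic* if it has at most $d$ ties in total for every $\theta\in\Theta$. For a vector $\xi$ indexed by state-action pairs, let $M^\xi$ have rewards $R(s,a)+\xi_{sa}\mathbf 1$.

**Proposition 3** *For every $M$ there are arbitrarily small rational $\xi$ such that $M^\xi$ is generic.*

**Proof.** Let $n$ be the number of state-action pairs. The set of bad $\xi\in\mathbb R^n$ is closed, because $\Theta$ is compact and $q_\theta$ is continuous. It suffices to show that this set has measure zero.

Suppose that $\theta$ produces at least $d+1$ ties. Choose a $\theta$-greedy Markov policy $\pi$, and a set $J$ of $d+1$ greedy pairs that $\pi$ does not use. Then $v_\theta$ equals the value $v^\pi_\theta$ obtained by using the actions of $\pi$ in (2). This value does not involve the coordinates of $\xi$ in $J$. For $(s,a)\in J$ we have

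$$\xi_{sa}=v^\pi_\theta(s)-\lambda\cdot R(s,a)-\mathrm{CE}_t\big(v^\pi_\theta(s')\big).$$

So $\xi$ is a function of $\theta$ and of its $n-d-1$ coordinates outside $J$. This function is locally Lipschitz on each of the three parts $t\in\mathbb R$, $t=-\infty$ and $t=+\infty$. Each part of $\Theta$ has dimension at most $d$, so the domain has dimension at most $n-1$ and the image is null. There are finitely many choices of $\pi$ and $J$. ■

**Proposition 4** *If $\succ$ is algebraic and satisfies ($P_1$), then (I) holds.*

**Proof.** We use twice the following consequence of ($P_1$). Suppose that MDPs $M_k$ have uniformly bounded total rewards, and that every lottery of $\mathcal L(M)$ is a limit of lotteries of $\mathcal L(M_k)$. If maximal lotteries of the $M_k$ converge to $\mu\in\mathcal L(M)$, then $\mu$ is maximal.

Assume first that $M$ is generic. Form the MDP in which chance selects uniformly one of $k$ disjoint copies of $M$. By Proposition 3, perturb it into a generic MDP $M_k$ with $\|\xi\|_\infty\le1/k$. Some maximal policy $\pi_k$ of $M_k$ maximizes $\mathbb Eu_{\theta_k}$ for some $\theta_k$. In all but at most $d$ copies there is no tie, and there $\pi_k$ follows the unique $\theta_k$-greedy Markov policy.

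Pass to a subsequence with $\theta_k\to\theta$. By continuity of $q_\theta$, for large $k$ all these Markov policies are $\theta$-greedy in $M$. As $M$ is generic, it has at most $2^d$ such policies. Along a further subsequence, the fraction of copies using each of them converges. The lottery of $\pi_k$ then converges to that of the corresponding mixture, which is therefore maximal.

For arbitrary $M$, apply this to generic perturbations $M^{\xi_k}$ with $\xi_k\to0$. Along a subsequence, the list of Markov policies is constant, and the weights and parameters converge. Both greediness and maximality pass to the limit. ■

## 4 Hardness of Non-Algebraic Preferences

In this section $\succ$ satisfies ($P_1$)–($P_3$) and is not algebraic. Fix an MDP $M_0$ such that $\mathcal E(M_0)$ contains no maximal lottery. After a change of unit, its rewards are integer vectors. Choose an integer $r$ such that its total rewards lie in $(-r,r)^d$, and put

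$$b=(r+2)\mathbf 1,\qquad B=(r+5)\mathbf 1.$$

As before, $X$ is the set of integer points of $[-b,b]$. A *constant* is a number that depends only on $\succ$ and $M_0$.

A *payload* is any MDP whose total rewards lie in $[-B,B]$ and whose initial actions have reward zero. We combine a payload with $M_0$, so that a solution must treat both according to the same utility.

**Definition 2** *Let $\varepsilon\le1/2$ and $N\ge1/\varepsilon$ be powers of two. The* frame *of a payload is the following MDP.*

1. *Its initial actions are those of the payload. After any of them, the process continues in the payload with probability $\varepsilon$, and otherwise moves to a state with two actions, play and quit.*
2. *Play pays $-B$ and stops with probability $\varepsilon$. Otherwise it enters $M_0$.*
3. *Quit pays $B$ with probability $\varepsilon$ and $-r\mathbf 1$ otherwise, and then stops.*
4. *When any branch stops, a final random reward $Z$ is added. Its coordinates are independent, and each is the sum of two independent uniform variables on $\{0,1/N,\dots,\varepsilon-1/N\}$.*

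The reward $Z$ is generated by fair coins with $O(\log N)$ states.

Consider any solution of a frame, and let $u$ be given by Proposition 1. No decision follows $Z$, so all decisions obey (1) with terminal utility

$$f(w)=\mathbb E\,u(w+Z).$$

We normalize $u$ so that $f(-B)=0$ and $f(B)=1$, and call $f$ the *effective utility* of the solution. From now on, $C$ and $\varphi_x$ are defined from $f$ by (3).

**Proposition 5** *There are constants $\varepsilon$ and $\kappa>0$ such that, for every payload, every $N$ and every solution of the frame:*

*(i) $f(r\mathbf 1)-f(-r\mathbf 1)\ge\varepsilon$;*

*(ii) $|\varphi_x(e_i)-\varphi_x(0)|\ge\kappa$ for some $x\in X$ and some $i$.*

**Proof.** The maximal lotteries of $M_0$ form a compact set disjoint from $\mathcal E(M_0)$. Let $\mathcal K$ be a compact neighborhood of this set in $\mathcal L(M_0)$ that is still disjoint from $\mathcal E(M_0)$.

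We claim that, for small enough $\varepsilon$, every solution of every frame chooses *play* with positive probability, and its conditional lottery in $M_0$ belongs to $\mathcal K$.

Suppose not, and take counterexamples with $\varepsilon_k\to0$. Let $p_k$ be the probability of *quit*, given that this choice is reached. Let $\mu_k\in\mathcal L(M_0)$ be the conditional lottery; if $p_k=1$, take any $\mu_k\in\mathcal E(M_0)$. In both cases $\mu_k\notin\mathcal K$. Along a subsequence, $p_k\to p$ and $\mu_k\to\mu$, and $\mu$ is not maximal. Choose $\nu\in\mathcal L(M_0)$ with $\nu\succ\mu$.

The lotteries of these solutions have uniformly bounded supports, and they converge to

$$\mu'=p\,\delta_{-r\mathbf 1}+(1-p)\mu.$$

Since $\mu$ dominates $\mu'$, ($P_2$) gives $\nu\succ\mu'$. In the same frames, policies that choose *play* and then realize $\nu$ have lotteries converging to $\nu$. By ($P_1$), they are eventually preferred to the solutions. This contradiction proves the claim, and we fix $\varepsilon$ accordingly.

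Since *play* is used, its value in (1) is at least that of *quit*. Hence

$$(1-\varepsilon)f(r\mathbf 1)\ \ge\ \varepsilon+(1-\varepsilon)f(-r\mathbf 1),$$

which gives (i). Moreover, $M_0$ is entered with accumulated reward zero. The conditional lottery therefore maximizes $\mathbb Ef$ over $\mathcal L(M_0)$.

Consider all non-decreasing functions from the integer points of $[-B,B]$ to $[0,1]$ that satisfy (i) and whose expectation is maximized over $\mathcal L(M_0)$ by some member of $\mathcal K$. They form a compact set that contains the restriction of every effective utility. On this set, $C(0)$ and the $C(e_i)$ are at least $\varepsilon$, so

$$\max_{x,i}|\varphi_x(e_i)-\varphi_x(0)|$$

is continuous. If it vanished somewhere, Proposition 2 would put a member of $\mathcal K$ in $\mathcal E(M_0)$. It therefore has a positive rational lower bound $\kappa$. ■

We next turn this gap into a sharp change of sign on the grid of mesh $1/N$. Let $m$ be a constant integer, fixed below. A *probe* is a tuple $(x,i,\eta,\sigma)$ with $x\in X$, $1\le i\le d$, $\eta\in\{0,1/m,\dots,1\}$ and $\sigma=\pm1$. For integers $-N\le k\le2N$ and $w=(k/N)e_i$, it defines

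$$D(k)=\sigma\big[f(w+x)-\eta f(w+b)-(1-\eta)f(w-b)\big].$$

Up to sign, $D$ compares a sure reward with a gamble. Put

$$h(k)=\min\{D(k+1),\,-D(k-1)\},$$

which is positive exactly when $D(k-1)<0<D(k+1)$.

**Proposition 6** *There are positive rational constants $m$, $c$ and $g$, with $g\le1/4$ a power of two, such that the following holds for every payload, every $N$ above a constant, and every solution of the frame.*

*(i) Some probe satisfies $h(k)\ge c/N$ at some $0\le k\le9N/8$.*

*(ii) If any probe satisfies $h(k)\ge c/(2N)$ at some $0\le k<3N/2$, then its function $D$ is strictly increasing on $[k-gN,\,k+gN]$.*

**Proof.** Since $0\le Z\le\mathbf 1$, the normalization gives $0\le u\le1$ on $[-B+\mathbf 1,B]$. This box contains $y+(k/N)e_i+Z$ for all $y\in X$ and $-N\le k\le2N$.

Write $\Delta$ for the forward difference in $k$, and put $\ell=\varepsilon N$. Averaging first over the other coordinates of $Z$, we get

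$$f\big(y+(k/N)e_i\big)=\ell^{-2}\sum_{0\le j,j'<\ell}\chi(k+j+j')$$

for a sequence $\chi$ with values in $[0,1]$. The first difference of this expression is at most $1/\ell$ in absolute value. Its second difference is $\ell^{-2}\big(\chi(k+2\ell)-2\chi(k+\ell)+\chi(k)\big)$, which is at most $2/\ell^2$ in absolute value. In particular, $|\Delta^2D|\le4/\ell^2$ for every probe.

Take $x$ and $i$ from Proposition 5(ii). At $w=(k/N)e_i$, write the quotient $\varphi_x(w)$ of (3) as $\varphi(k)=P(k)/C(k)$. Since $w+b\ge r\mathbf 1$ and $w-b\le-r\mathbf 1$, Proposition 5(i) gives $C(k)\ge\varepsilon$. The identity

$$\Delta\varphi(k)=\frac{\Delta P(k)-\varphi(k)\,\Delta C(k)}{C(k+1)}$$

shows that $\Delta\varphi=O(1/N)$. Its numerator has differences $O(1/N^2)$, and $1/C$ has differences $O(1/N)$. Hence there is a constant $L$ with

$$|\Delta^2\varphi|\le L/N^2,\qquad |\Delta^2D|\le L/N^2\ \text{ for every probe}.\tag{4}$$

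Choose $\sigma$ with $\sigma(\varphi(N)-\varphi(0))\ge\kappa$. Some $0\le k_0<N$ satisfies $\sigma\Delta\varphi(k_0)\ge\kappa/N$. Fix a power of two $a\le\min\{1/4,\kappa/(2L)\}$ and assume $aN\ge2$. By (4),

$$\sigma\Delta\varphi(k)\ge\kappa/(2N)\qquad\text{for }|k-k_0|\le aN.$$

So $\varphi$ moves by at least $a\kappa/4$ on $[k_0,k_0+aN/2]$. Fix $m\ge4/(a\kappa)$. The linear interpolation of $\varphi$ then equals some $\eta\in\{0,1/m,\dots,1\}$ at a point of this interval. If $k$ is an integer nearest to that point, then

$$\sigma(\varphi(k+1)-\eta)\ge\frac{\kappa}{4N},\qquad \sigma(\eta-\varphi(k-1))\ge\frac{\kappa}{4N}.$$

As $D=\sigma C\,(\varphi-\eta)$, statement (i) holds with $c=\varepsilon\kappa/4$.

For (ii), fix a power of two $g\le1/4$ with $g<c/(2L)$, and assume $gN\ge2$. If $h(k)\ge c/(2N)$, then $\Delta D(k-1)$ or $\Delta D(k)$ is at least $c/(2N)$. By (4), every increment of $D$ on $[k-gN,k+gN]$ is at least $c/(2N)-gL/N>0$. ■

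Equation (1) offers only maxima and averages. We obtain minima and subtraction by using pairs of states, in the way that a rectifier network is written as a difference of convex functions [Zhang *et al.*, 2018].

A *circuit* is an acyclic network whose gates compute functions of $w$ from a terminal utility $f$. Its inputs have the form

$$\alpha\big(\mathbb Ef(w+Y)-\mathbb Ef(w+Y')\big),$$

where $\alpha>0$ is rational and $Y,Y'$ are explicitly given random rewards with rational data. Its operations are negation, sum, maximum, minimum and the shift $F(w)\mapsto F(w+y)$ for $y\in\mathbb Q^d$.

**Proposition 7** *From a circuit with output $F$, one can construct in polynomial time an acyclic system of MDP states, two states $p,q$ and a rational $\alpha>0$ such that $F=\alpha(V_p-V_q)$ for every terminal utility $f$. Each total reward from $p$ or $q$ is the sum of the shifts along a path of the circuit and of a value of $Y$ or $Y'$ at its input.*

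**Proof.** For an input, let $p$ and $q$ pay $Y$ and $Y'$. Negation exchanges $p$ and $q$. A shift places before each of them a state paying $y$.

Now let $F=\alpha(V_p-V_q)$ and $F'=\alpha'(V_{p'}-V_{q'})$. Write $[s,s']$ for a new state that pays nothing and moves to $s$ with probability $\alpha/(\alpha+\alpha')$, and to $s'$ otherwise. Then

$$F+F'=(\alpha+\alpha')\big(V_{[p,p']}-V_{[q,q']}\big),$$

$$\max(F,F')=(\alpha+\alpha')\big(\max(V_{[p,q']},V_{[q,p']})-V_{[q,q']}\big).$$

The inner maximum is the value of a state with two actions. Finally, $\min(F,F')=-\max(-F,-F')$.

Each operation adds a bounded number of states and at most doubles the largest coefficient $\alpha$. All coefficients are integer combinations of those of the inputs, so their bit size is polynomial. ■

We reduce from *subset-sum games*. An instance consists of pairs of natural numbers $(a_1,a_1'),\dots,(a_n,a_n')$ and a target $y^*$, all in binary. In round $j$, a player selects $y_j\in\{a_j,a_j'\}$, and a universal and an existential player alternate. Deciding whether the existential player can force $\sum_jy_j=y^*$ is PSPACE-complete [Fearnley and Jurdziński, 2015]. Quantified subset sums also underlie the reduction of [Haase and Kiefer, 2015].

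**Proposition 8** *Statement (II)(a) holds.*

**Proof.** Let $W=y^*+\sum_j(a_j+a_j')$. Take the least power of two $N$ that is large enough for Proposition 6 and satisfies $gN\ge2W+2$. For each probe, define

$$G_n(k)=h(k-2y^*),\qquad G_{j-1}(k)=\mathrm{op}_j\{G_j(k+2a_j),\,G_j(k+2a_j')\},$$

where $\mathrm{op}_j$ is the maximum in existential rounds and the minimum in universal rounds. Thus $G_0(k)$ is the value of the game with payoff $h\big(k+2(\sum_jy_j-y^*)\big)$. Put

$$Q=\max_{\text{probes}}\ \max_{0\le k<3N/2}\ \min\{h(k),G_0(k)\}.$$

The number $Q$ is the value at $w=0$ of a circuit of polynomial size. Indeed, the number of probes is constant. The maximum over $k$ is obtained by applying $F(k)\mapsto\max\{F(k),F(k+j)\}$ for $j=1,2,4,\dots,N/2$, and once more for $j=N/2$. From this circuit subtract the input

$$\frac{3c}{4N}\big(f(w+B)-f(w-B)\big).$$

Apply Proposition 7, and add an initial state from which *yes* leads to $p$ and *no* leads to $q$, both with reward zero. Every total reward either equals $\pm B$ or has the form $y+(k/N)e_i$ with $y\in X$ and $-N\le k\le2N$. We have therefore built a payload, and the reduction outputs its frame. This takes polynomial time, since only $M_0$ and finitely many rational constants are needed.

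Take any solution of this frame, with effective utility $f$. By (1), the advantage of *yes* over *no* is $\varepsilon(V_p(0)-V_q(0))$. It has the sign of $Q-3c/(4N)$.

*Suppose that the existential player wins.* Take the probe and the index $k$ of Proposition 6(i). A winning strategy guarantees the payoff $h(k)$, so $G_0(k)\ge h(k)\ge c/N$. Hence $Q\ge c/N$, and the solution starts with *yes*.

*Suppose that the universal player wins.* Take any probe and any $0\le k<3N/2$ with $h(k)\ge c/(2N)$. By Proposition 6(ii), $D$ is negative on $[k-gN,k-1]$ and positive on $[k+1,k+gN]$. It follows that $h(k+2j)<0$ whenever $0<|j|\le W$. The universal player can force $\sum_jy_j\ne y^*$, so $G_0(k)<0$. Every term in the definition of $Q$ is therefore less than $c/(2N)$, and the solution starts with *no*. ■

**Proposition 9** *Statement (II)(b) holds.*

**Proof.** Consider the following payload. Chance selects a probe $(x,i,\eta,\sigma)$ uniformly. Fair coins then add a reward $(k/N)e_i$, where $k$ takes every integer value in $[0,3N/2)$ with positive probability. All these histories meet, at the same step, in one state attached to the probe. Further coins add $-(l/N)e_i$, with $l$ uniform on $\{0,\dots,gN-1\}$. Finally, the policy chooses between a sure $x$ and a gamble paying $b$ with probability $\eta$ and $-b$ otherwise. The frame has $O(\log N)$ states and $O(\log N)$-bit numbers.

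Fix a solution, and take the probe and the index $k^*$ given by Proposition 6(i). Consider two values $k<k'$ in

$$\{k^*,\,k^*+2,\,\dots,\,k^*+gN\},$$

and put $l=k-k^*+1$. Then $D(k-l)=D(k^*-1)<0$, while $D(k'-l)>0$ by Proposition 6(ii). By (1), these two continuations require opposite final actions with probability one.

Suppose that some memory state could occur at the meeting state after both $k$ and $k'$. After the coin outcomes producing $l$, some final action would then have positive probability in both cases, which is impossible. The solution thus has at least $gN/2$ memory states. Take $N$ to be a sufficiently large constant multiple of $2^n$. ■

Propositions 4, 8 and 9 prove Theorem 1.

## 5 Examples

To establish (II), it is now enough to find one MDP in which no mixture of Markov policies is maximal. Example 1 is such a certificate. The next proposition produces others from local utilities, in the sense of [Machina, 1982].

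**Proposition 10** *Let $\succ$ be given by a continuous monotone functional $\Phi$. Suppose that its restriction to the lotteries on a finite set is differentiable at a lottery $\mu$ of full support, with gradient $u$. Suppose also that*

$$\mathbb Eu(w+Y)>\mathbb Eu(w+Y'),\qquad \mathbb Eu(w'+Y)<\mathbb Eu(w'+Y'),$$

*where $w,w',Y,Y'$ have rational data and all the arguments of $u$ lie in that set. Then (II) holds.*

**Proof.** For a small rational $\delta>0$, let $\mu_\delta$ be a lottery on the same set, with rational probabilities within $\delta^2$ of those of $\mu$. Consider the MDP that draws its reward from $\mu_\delta$ with probability $1-\delta$. Otherwise a fair coin pays $w$ or $w'$, and a single state then offers $Y$ or $Y'$.

If $\nu$ is the conditional lottery in this second branch, the value is

$$\Phi(\mu)+\delta(\mathbb E_\nu u-\mathbb E_\mu u)+o(\delta),$$

uniformly in $\nu$. A mixture of Markov policies selects $Y$ with the same probability after $w$ and $w'$. Selecting $Y$ after $w$ and $Y'$ after $w'$ improves $\mathbb E_\nu u$ by at least a fixed positive amount. So (I) fails on this MDP when $\delta$ is small. ■

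• *Rank dependent expected utility* [Quiggin, 1993]. Let $d=1$, let $u:\mathbb R\to\mathbb R$ be continuous and strictly increasing, and let $\psi:[0,1]\to[0,1]$ be non-decreasing and absolutely continuous, with $\psi(0)=0$ and $\psi(1)=1$. For a lottery on $x_0<\dots<x_n$, put

$$\Phi(\mu)=u(x_0)+\sum_{k=1}^n\big(u(x_k)-u(x_{k-1})\big)\,\psi\big(\mu([x_k,\infty))\big).$$

This functional is continuous and monotone, and it is strictly monotone if $\psi$ is strictly increasing.

**Corollary 1** *For this model, (II) holds unless $\psi$ is the identity and $u$ is an exponential utility.*

**Proof.** Assume that (II) fails. Take four equally spaced rational outcomes, with utility increments $a_1,a_2,a_3$. Take tail probabilities $1>p_1>p_2>p_3>0$ at which $\psi$ is differentiable. The gradient of $\Phi$ then has increments $z_k=\psi'(p_k)a_k$.

Suppose that $z_2>0$ and $z_1z_3\ne z_2^2$. Then a rational $\eta$ lies strictly between $z_1/(z_1+z_2)$ and $z_2/(z_2+z_3)$. Compare moving up one outcome surely with moving up two outcomes with probability $\eta$ and otherwise staying put. The comparison has opposite signs at $x_0$ and $x_1$, so Proposition 10 gives (II), a contradiction. Hence

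$$\psi'(p_1)\psi'(p_3)\,a_1a_3=\psi'(p_2)^2a_2^2\qquad\text{whenever }\psi'(p_2)>0.$$

Absolute continuity provides one such $p_2$. The identity then makes $\psi'$ positive wherever it exists in $(0,1)$. Varying $p_1$, for arbitrarily small $p_2$, shows that $\psi'$ is constant. So $\psi$ is the identity.

Now $a_1a_3=a_2^2$ along every rational arithmetic progression. Thus $u$ agrees with an exponential utility on each lattice $n^{-1}\mathbb Z$. That utility is determined by its values on $\mathbb Z$, so it does not depend on $n$. Continuity concludes the proof. ■

In the excepted case, (2) solves the problem with polynomially many arithmetic operations, given the numbers $e^{tR(s,a)}$. Unless P = PSPACE, no other model in this class admits a polynomial-time algorithm for the first action of a solution. This confirms the doubt expressed in [Perny *et al.*, 2005]. The hard models include conditional value-at-risk at every level in $(0,1)$, and every continuous strictly increasing utility that is neither linear nor exponential.

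• *Multicriteria MDPs.* Let $u:\mathbb R^d\to\mathbb R$ be continuous and non-decreasing, and strictly increasing in the direction $\mathbf 1$.

If rewards are aggregated after taking expectations, so that $\Phi(\mu)=u(\mathbb E_\mu x)$, then (I) holds. Indeed, some optimal expected vector is Pareto-optimal in a polytope, so it maximizes a positive weighted sum, and the preference is algebraic.

If instead $\Phi(\mu)=\mathbb E_\mu u$, then (II) holds unless $u$ is an exponential utility. Suppose that (II) fails. Proposition 10 excludes $\varphi_x(e_i)\ne\varphi_x(0)$, since a rational $\eta$ between these numbers would give a reversal. This applies to every box $[-b,b]$ and every lattice $n^{-1}\mathbb Z^d$, after a change of unit. By Proposition 2, $u$ agrees with an exponential utility on each of these grids. That utility is determined by its values on $\{-1,0,1\}^d$, so it equals $u$ everywhere by continuity.

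Thus, with $d\ge2$ agents, maximizing the smallest expected reward falls under (I), whereas maximizing the expected smallest reward falls under (II).

• *Partial and intransitive preferences.* Theorem 1 applies to unanimous strict preference among finitely many continuous monotone functionals. It also applies to skew-symmetric bilinear models, where $\nu\succ\mu$ means $\sum_{x,y}\nu(x)\mu(y)\phi(x,y)>0$ for a continuous skew-symmetric $\phi$ that is non-decreasing in $x$. There ($P_3$) follows from the minimax theorem.

• *Approximate optimality.* Let $\Phi$ be continuous and monotone. Suppose that, on one MDP, every mixture of Markov policies loses more than some $\tau>0$. The relation $\Phi(\nu)>\Phi(\mu)+\tau$ is a strict partial order that satisfies ($P_1$) and ($P_2$) and violates (I). So it is PSPACE-hard even to find the first action of an undominated policy within the fixed distance $\tau$ of the optimum.

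## 6 Conclusion

For probabilistic MDPs with additive rewards and continuous monotone preferences, algebraic backward induction is unavoidable in a precise sense. Unless P = PSPACE, maximal undominated policies can be computed efficiently only if every instance has a maximal policy mixing boundedly many greedy policies of one algebraic MDP.

The result has limits. Case (I) describes the form of a maximal policy, and does not assert that $\theta$ and the mixing weights can be found in polynomial time. Case (II) uses rewards written in binary and exact undominatedness among randomized policies. It is therefore compatible with pseudo-polynomial algorithms, and with approximation schemes that may return dominated policies. Finally, the proof relies on the convexity of probability mixtures and the divisibility of rewards, so it does not cover possibilistic uncertainty or ordinal reward scales.

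## References

[Alipour-Vaezi *et al.*, 2026] M. Alipour-Vaezi, H. Zhong, and S. Khodadadian. Risk-sensitive reinforcement learning with smoothed quantile objectives. arXiv:2608.22227, 2026.

[Bäuerle and Rieder, 2014] N. Bäuerle and U. Rieder. More risk-sensitive Markov decision processes. *Mathematics of Operations Research*, 39:105–120, 2014.

[Benyamine *et al.*, 2026] A. Benyamine, J. Grand-Clément, M. Petrik, M.I. Jordan, and A. Durmus. Dynamic programming for epistemic uncertainty in Markov decision processes. arXiv:2602.03381, 2026.

[Fearnley and Jurdziński, 2015] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 243:26–36, 2015.

[Feinberg and Shwartz, 1996] E.A. Feinberg and A. Shwartz. Constrained discounted dynamic programming. *Mathematics of Operations Research*, 21:922–945, 1996.

[Gilbert *et al.*, 2015] H. Gilbert, O. Spanjaard, P. Viappiani, and P. Weng. Solving MDPs with skew symmetric bilinear utility functions. In *Proc. of IJCAI*, 2015.

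[Haase and Kiefer, 2015] C. Haase and S. Kiefer. The odds of staying on budget. In *Proc. of ICALP*, 2015.

[Hau *et al.*, 2023] J.L. Hau, M. Petrik, and M. Ghavamzadeh. Entropic risk optimization in discounted MDPs. In *Proc. of AISTATS*, 2023.

[Howard and Matheson, 1972] R.A. Howard and J.E. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 18:356–369, 1972.

[Isermann, 1974] H. Isermann. Proper efficiency and the linear vector maximum problem. *Operations Research*, 22:189–191, 1974.

[Jeantet and Spanjaard, 2011] G. Jeantet and O. Spanjaard. Computing rank dependent utility in graphical models for sequential decision problems. *Artificial Intelligence*, 175:1366–1389, 2011.

[Kupper and Schachermayer, 2009] M. Kupper and W. Schachermayer. Representation results for law invariant time consistent functions. *Mathematics and Financial Economics*, 2:189–210, 2009.

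[Machina, 1982] M.J. Machina. "Expected utility" analysis without the independence axiom. *Econometrica*, 50:277–323, 1982.

[Mannor and Tsitsiklis, 2011] S. Mannor and J.N. Tsitsiklis. Mean-variance optimization in Markov decision processes. In *Proc. of ICML*, 2011.

[Marthe *et al.*, 2023] A. Marthe, A. Garivier, and C. Vernade. Beyond average return in Markov decision processes. In *Proc. of NeurIPS*, 2023.

[Perny *et al.*, 2005] P. Perny, O. Spanjaard, and P. Weng. Algebraic Markov decision processes. In *Proc. of IJCAI*, 2005.

[Pfanzagl, 1959] J. Pfanzagl. A general theory of measurement: applications to utility. *Naval Research Logistics Quarterly*, 6:283–294, 1959.

[Poiani *et al.*, 2026] R. Poiani, M. Bernasconi, and A. Celli. Theoretical foundations of max@k reinforcement learning. arXiv:2607.17823, 2026.

[Quiggin, 1993] J. Quiggin. *Generalized Expected Utility Theory: The Rank-Dependent Model*. Kluwer, 1993.

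[Zhang *et al.*, 2018] L. Zhang, G. Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. In *Proc. of ICML*, 2018.
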